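# Lower bounds on the size of embeddings with known optimal value in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk, Roos and Terlaky embed a semidefinite program with $m$ inequality constraints and matrices of order $n$ in a self-dual problem with optimal value zero, over a cone of rank $2(m+n+2)$. Their embedding finds the optimal value when it is attained on both sides without a duality gap, and it detects improving rays.

We consider all embeddings over symmetric cones that perform these two tasks and whose own optimal value is known in advance. If the coefficients and this value are polynomials in the data, the least possible rank is exactly $2(m+n+1)$. If they may be computed by arithmetic operations and comparisons, in any number bounded in terms of $m$ and $n$, the least rank is exactly $2n$ for $m\ge n\ge2$. An embedding that computes positive duality gaps needs almost twice as much: at least $4(m+n)-26$ in the first setting ($m,n\ge4$), and at least $4n-14$ in the second ($m\ge n\ge5$).

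*Keywords:* Semidefinite programming; Self-dual embedding; Duality gap; Symmetric cone; Lower bound

## 1. Introduction

A conic program is often solved by writing it next to its dual. The combined problem has optimal value zero, and it can be homogenized and given a known interior point. In linear programming this leads to the canonical form of Karmarkar [15] and to the self-dual embedding of Ye, Todd and Mizuno [22]. De Klerk, Roos and Terlaky [6] constructed such an embedding for semidefinite programming (SDP); see also [16, 18]. A maximally complementary solution of their embedding tells which of three cases holds:

(I) the primal and the dual problem have optimal solutions with the same value;

(II) at least one of the two problems has an improving ray;

(III) neither of these holds.

The price is a cone of twice the size. We measure a symmetric cone by its *rank*, which is also its optimal barrier parameter [13]. A semidefinite block of order $n$ contributes $n$, a second-order cone of any dimension contributes 2, and a scalar inequality contributes 1. The original problem has rank $m+n$, and the embedding of [6] has rank $2(m+n+2)$.

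We show that this doubling cannot be avoided by an embedding whose optimal value is known. We also study the extension proposed in [6, Remark 1], to pairs that have optimal solutions with a positive duality gap. It requires a second doubling, up to an additive constant.

An embedding need not be self-dual here. It may use any symmetric cone and any number of free variables and equations. It has to deliver only a number, as a ratio of two affine functions of a maximally complementary solution. A *polynomial rule* gives the embedding and its optimal value by polynomials in the data, of any degree. A *piecewise rule* chooses among finitely many polynomial rules by sign tests. This covers every preprocessing by a bounded number of arithmetic operations and comparisons, for instance by quantifier elimination. The least ranks are as follows.

| Task | Polynomial rules | Piecewise rules |
|---|---|---|
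| Optimal value of strictly feasible pairs | $2(m+n)$ | $2n$, if $m\ge n\ge2$ |
| Optimal value in case (I), detection of case (II) | $2(m+n+1)$ | $2n$, if $m\ge n\ge2$ |
| Positive duality gap, both optimal values attained | $\ge4(m+n)-26$, if $m,n\ge4$ | $\ge4n-14$, if $m\ge n\ge5$ |

The upper bounds come from variants of known systems, so the contribution lies in the lower bounds. In particular, a polynomial rule can improve the rank of [6] by two and no more. The last column has no counterpart in linear programming, where the optimal value is itself a piecewise rational function of the data.

The earlier work on the size of such reductions that we know of consists of constructions. The recent reduction of SDP to semidefinite games [8] also contains both the primal and the dual constraints. Case (III) has been treated with the exact dual of Ramana [7, 19], with a sequence of embeddings [17], and with limits of perturbed problems [21]. Lower bounds for semidefinite lifts [2, 11, 12] concern the description of a fixed convex set. They do not apply directly here, because the data may enter all coefficients nonlinearly and no convex set has to be represented.

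Our proof runs the embedding on data that are formal series, and changes the signs of terms in its solutions. Maps that rescale the coefficients of such series were applied to semidefinite lifts by Bodirsky, Kummer and Thom [4]. Their maps are chosen to preserve semidefiniteness. Ours usually destroy it, and we count those that do not. This count follows the fan argument for the number of inequalities that define a semialgebraic set [1]. Conjugates of semidefinite solutions also appear in work on rational sums of squares [14, 20]. The factor two arises because we count twice, once for a solution of maximal rank and once for a facial reduction sequence [5], and the two ranks add up to the rank of the cone.

Section 2 defines the class of embeddings and proves the counting theorem. Section 3 derives the table from it and discusses the assumptions.

## 2. Models and their conjugates

As in [6], the primal problem (P) and the dual problem (D) are

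$$p^*=\inf\{\mathrm{Tr}(CX):\ \mathrm{Tr}(A_iX)-z_i=b_i\ \ (i=1,\dots,m),\ X\succeq0,\ z\ge0\},$$

$$d^*=\sup\Big\{b^{\mathrm T}y:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0,\ y\ge0\Big\},$$

with symmetric matrices of order $n$. We call this a *pair of size* $(m,n)$. A primal ray is a matrix $X\succeq0$ with $\mathrm{Tr}(A_iX)\ge0$ for all $i$ and $\mathrm{Tr}(CX)<0$. A dual ray is a vector $y\ge0$ with $\sum_iy_iA_i\preceq0$ and $b^{\mathrm T}y>0$. The pair is *strictly feasible* if both problems satisfy the Slater condition, and it is then in case (I).

**Definition 2.1.** A *model of rank $N$* is a system

$$Gw\in\mathcal K,\qquad Hw=0,\tag{1}$$

where $G$ and $H$ are linear maps and $\mathcal K$ is a closed symmetric cone of rank $N$. The linear span of its solutions is denoted by $W=W(G,H)$. The model carries one or more *read-outs*, which are linear maps $Fw=(\tau,\phi,\rho)\in\mathbb R^3$. For a given read-out put $\Omega=FW$.

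- The model *returns the number $v$* if $\Omega$ is the line spanned by $(1,v,0)$.
- It *reports a ray* if $\tau$ vanishes identically on $\Omega$ and $\rho$ does not.

Every program over $\mathcal K$ whose optimal value is known and attained gives a model of the same rank. Add the equation that fixes the objective at its optimal value, and multiply all constant terms by a new free variable $w_0$. The solutions with $w_0>0$ are the positive multiples of optimal solutions, and every solution is a difference of two of these. Hence $W$ is spanned by the optimal solutions. It is already spanned by the maximally complementary ones, since they form the relative interior of the optimal set.

The model therefore returns $v$ if all maximally complementary solutions have $\tau>0$, $\phi=v\tau$ and $\rho=0$. It reports a ray if they all have $\tau=0$ and $\rho>0$. With $\phi=b^{\mathrm T}y$, this is the behaviour established in [6, Theorem 3.1].

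**Definition 2.2.** Fix $m$ and $n$. A *polynomial rule* assigns a model to each pair of size $(m,n)$. The cone and all dimensions are fixed, and the entries of $G$, $H$ and the read-outs are real polynomials in the data $A_i,b,C$.

A *piecewise rule* is a partition of the data space into finitely many semialgebraic sets, with a polynomial rule for each set. Its rank is the largest rank that occurs.

Rational entries are covered wherever they are defined, since all maps can be multiplied by the square of a common denominator.

We need some standard facts on symmetric cones [10]. The cone $\mathcal K$ consists of the squares in a Euclidean Jordan algebra $V$, with product $Y\circ Z$ and the trace inner product. An element has $N$ real eigenvalues, and its rank is the number of nonzero ones. Put $Q_ZY=2Z\circ(Z\circ Y)-(Z\circ Z)\circ Y$. For symmetric matrices, $Y\circ Z=(YZ+ZY)/2$ and $Q_ZY=ZYZ$.

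- **(F1)** The elementary symmetric functions $\sigma_1,\dots,\sigma_N$ of the eigenvalues are polynomials on $V$. We have $Z\in\mathcal K$ if and only if all $\sigma_j(Z)\ge0$. In that case $\sigma_j(Z)>0$ exactly for $j\le\operatorname{rank}Z$.
- **(F2)** The smallest face containing $Z\in\mathcal K$ spans the range of $Q_Z$. Every face is self-dual in its span. The rank of a face is the largest rank of its elements, and the elements of this rank form its relative interior. In particular, $\operatorname{rank}(Y+Z)\ge\operatorname{rank}Z$ for $Y,Z\in\mathcal K$.
- **(F3)** Orthogonal elements $U,Y\in\mathcal K$ satisfy $U\circ Y=0$. If a face with span $V'$ contains $U$, then its elements orthogonal to $U$ form a face with span $\{Y\in V':U\circ Y=0\}$, whose rank is smaller by $\operatorname{rank}U$.

Next we enlarge the field of data. Fix $k\ge1$ and order $\mathbb Q^k$ lexicographically. By a *lattice* we mean a finitely generated subgroup $\Lambda$ of $\mathbb Q^k$ that contains $\mathbb Z^k$. Let $R_\Lambda$ be the field of formal series

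$$a=\sum_{\gamma\in\Lambda}a_\gamma t^\gamma,\qquad t^\gamma=t_1^{\gamma_1}\cdots t_k^{\gamma_k},\quad a_\gamma\in\mathbb R,$$

with well-ordered support. For $a\ne0$ let $o(a)$ be the least exponent that occurs. The sign of $a$ is that of $a_{o(a)}$. Thus each $t_i$ is positive and smaller than every positive real number.

Let $R$ be the union of all fields $R_\Lambda$. As a directed union of henselian fields it is henselian. Its value group $\mathbb Q^k$ is divisible and its residue field is $\mathbb R$. A valued field with these three properties is real closed [9, Section 4.3].

By the Tarski–Seidenberg principle [3], a first-order sentence with real coefficients holds over $R$ if it holds over $\mathbb R$. This applies to (F1)–(F3), where faces are parametrized by their elements, and to the separation of a subspace from the relative interior of a face. It also applies to the correctness of a fixed rule. For instance, "returns $v$" means that all solutions have $\phi=v\tau$ and $\rho=0$, and that some solution has $\tau\ne0$. **A rule that is correct for real data is therefore correct for data in $R$.** In the rest of this section all spaces and cones are taken over $R$.

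A *character* of $\Lambda$ is a homomorphism $\chi:\Lambda\to\{1,-1\}$. It defines the *conjugate*

$$a^\chi=\sum_\gamma\chi(\gamma)a_\gamma t^\gamma .$$

Conjugation is an automorphism of $R_\Lambda$ that fixes $\mathbb R$. For $a\ne0$ it satisfies

$$\operatorname{sign}a^\chi=\chi(o(a))\operatorname{sign}a.\tag{2}$$

Vectors and matrices are conjugated entrywise. A subspace is *defined over* $\Lambda$ if it has a basis with entries in $R_\Lambda$, and its conjugate is spanned by the conjugate basis. Images, preimages, intersections and orthogonal complements are computed by Gaussian elimination. For subspaces and maps defined over $\Lambda$, they are therefore defined over $\Lambda$ and commute with conjugation.

**Theorem 2.1** (Counting conjugates). *Consider a model of rank $N$ in which $G$ and $H$ have entries in $R_\Gamma$, for a lattice $\Gamma$. There are a lattice $\Lambda\supseteq\Gamma$ and a set $E\subset\Lambda$ with $|E|\le\max\{0,N/2-1\}$ such that*

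(a) *$W$ is defined over $\Lambda$;*

(b) *a character of $\Lambda$ that is trivial on $\Gamma\cup E$ is trivial;*

(c) *for each character $\chi$ that is trivial on $E$, one of the spaces $W^\chi$ and $W(G^\chi,H^\chi)$ contains the other.*

**Proof.** We use three lemmas. The first selects an element of a cone whose conjugates can be controlled.

**Lemma 2.1.** *Let the subspace $\mathcal L\subseteq V$ be defined over a lattice $\Gamma$, and let $r\ge1$ be the largest rank in $\mathcal L\cap\mathcal K$. There are a lattice $\Lambda\supseteq\Gamma$, an element $Z\in\mathcal L\cap\mathcal K$ of rank $r$ with entries in $R_\Lambda$, and a set $E\subset\Lambda$ with $|E|\le r-1$, such that* (b) *holds and $Z^\chi\in\mathcal K$ for each character $\chi$ that is trivial on $E$.*

**Proof.** Consider all $Z\in\mathcal L\cap\mathcal K$ of rank $r$ with $\sigma_1(Z)=1$, together with all lattices $\Lambda\supseteq\Gamma$ for which $Z$ has entries in $R_\Lambda$. The index $[\Lambda:\Gamma]$ is finite. Choose $Z$ and $\Lambda$ so that it is least, and put

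$$E=\{o(\sigma_j(Z)):\ j=2,\dots,r\}.$$

Let $\chi$ be trivial on $E$. The number $\sigma_j(Z^\chi)=\sigma_j(Z)^\chi$ equals 1 for $j=1$. It is positive for $2\le j\le r$ by (2), and it is zero for $j>r$. Hence $Z^\chi\in\mathcal K$ by (F1).

Suppose that $\chi$ is also trivial on $\Gamma$. Then $Z^\chi\in\mathcal L^\chi=\mathcal L$. The average $(Z+Z^\chi)/2$ lies in $\mathcal L\cap\mathcal K$ and has trace 1. Its rank is $r$, by (F2) and the maximality of $r$. All its exponents lie in the lattice $\ker\chi\supseteq\Gamma$. Since the index was least, $\ker\chi=\Lambda$. $\square$

From now on let $\mathcal L=G(\ker H)$, and let $r\ge0$ be the largest rank in $\mathcal L\cap\mathcal K$. For each $Z\in\mathcal L\cap\mathcal K$ we have

$$\{w\in\ker H:\ Gw\in\operatorname{range}Q_Z\}\subseteq W.\tag{3}$$

Indeed, write $Z=G\bar w$ with $H\bar w=0$. If $w$ lies in the left-hand side, then $\bar w$ and $\bar w+\varepsilon w$ both solve (1) for some $\varepsilon>0$ in $R$.

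If $Z$ has rank $r$, then (3) is an equality. To see this, take $Y\in\mathcal L\cap\mathcal K$. The smallest face containing $Y+Z$ has rank $r$ and contains both $Y$ and $Z$. By (F2) it has $Z$ in its relative interior, so $Y\in\operatorname{range}Q_Z$.

**Lemma 2.2.** *Properties* (a)–(c) *can be achieved with $|E|\le\max\{0,r-1\}$.*

**Proof.** If $r=0$, take $Z=0$, $\Lambda=\Gamma$ and $E=\emptyset$. Otherwise take $Z$, $\Lambda$ and $E$ from Lemma 2.1. In both cases (b) holds, and equality in (3) gives (a). If $\chi$ is trivial on $E$, then $Z^\chi\in\mathcal L^\chi\cap\mathcal K$. Applying (3) to the conjugate model gives

$$W^\chi=\{w\in\ker H^\chi:\ G^\chi w\in\operatorname{range}Q_{Z^\chi}\}\subseteq W(G^\chi,H^\chi).\qquad\square$$

**Lemma 2.3.** *Properties* (a)–(c) *can be achieved with $|E|\le\max\{0,N-r-1\}$.*

**Proof.** We carry out facial reduction, starting from $V_0=V$ and $\Lambda_0=\Gamma$. Suppose that $V_j$ is defined over $\Lambda_j$ and is the span of a face that contains $\mathcal L\cap\mathcal K$. If this face has rank $r$, we stop. Otherwise $\mathcal L\cap V_j$ misses its relative interior. By separation and self-duality, the subspace

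$$\mathcal N_j=V_j\cap(\mathcal L\cap V_j)^\perp$$

then contains a nonzero element of $\mathcal K$. It is defined over $\Lambda_j$.

Apply Lemma 2.1 to $\mathcal N_j$ and $\Lambda_j$. This gives a nonzero $U_j\in\mathcal N_j\cap\mathcal K$, a lattice $\Lambda_{j+1}\supseteq\Lambda_j$, and a set $E_j\subset\Lambda_{j+1}$ with $|E_j|\le\operatorname{rank}U_j-1$. Put

$$V_{j+1}=\{Y\in V_j:\ U_j\circ Y=0\}.$$

This space is defined over $\Lambda_{j+1}$. By (F3) it is the span of a face that contains $\mathcal L\cap\mathcal K$, and the rank has dropped by $\operatorname{rank}U_j$.

Let the process stop at $V_\ell$, and put $\Lambda=\Lambda_\ell$ and $E=\bigcup_{j<\ell}E_j$. The ranks of the $U_j$ add up to $N-r$. Hence $E$ is empty if $\ell=0$, and $|E|\le N-r-1$ otherwise. The last face has rank $r$, so equality in (3) gives

$$W=\{w\in\ker H:\ Gw\in V_\ell\}.\tag{4}$$

This proves (a). A character that is trivial on $\Gamma\cup E$ is trivial on $\Lambda_1,\dots,\Lambda_\ell$ in turn, which proves (b).

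Finally, let $\chi$ be trivial on $E$. Then $U_j^\chi\in\mathcal K$ for all $j$. Let $w$ solve the conjugate model, and put $Y=G^\chi w\in\mathcal L^\chi\cap\mathcal K$. If $Y\in V_j^\chi$, then $Y$ is orthogonal to $U_j^\chi$, because $U_j^\chi\in\mathcal N_j^\chi$. By (F3) we get $U_j^\chi\circ Y=0$, that is, $Y\in V_{j+1}^\chi$. By induction $Y\in V_\ell^\chi$. With (4) this shows that $W(G^\chi,H^\chi)\subseteq W^\chi$. $\square$

Theorem 2.1 follows from Lemma 2.2 if $r\le N/2$, and from Lemma 2.3 otherwise. $\square$

We use the theorem in two ways. The first counts square roots in the output.

**Corollary 2.1.** *Let a model of rank $N$ and its read-outs have entries in $R_{\mathbb Z^k}$. Suppose that the exponents occurring in the numbers it returns include $h\ge1$ vectors of $\frac12\mathbb Z^k$ whose classes in $\frac12\mathbb Z^k/\mathbb Z^k$ are linearly independent over the field with two elements. Then $N\ge2h+2$.*

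**Proof.** Apply Theorem 2.1 with $\Gamma=\mathbb Z^k$. If the model returns $v$, then the line spanned by $(1,v,0)$ is defined over $\Lambda$ by (a). Hence $v\in R_\Lambda$, and the $h$ exponents lie in $\Lambda$.

The finite abelian group $\Lambda/\mathbb Z^k$ thus has at least $2^h$ elements of order at most two. It has equally many homomorphisms to $\{1,-1\}$. By (b) these are determined by their values on $E$. Therefore $h\le|E|\le N/2-1$. $\square$

The second counts sign conditions on the input. For $s\in\{1,-1\}^k$ write $st=(s_1t_1,\dots,s_kt_k)$.

**Corollary 2.2.** *Let a model of rank $N$ and its read-outs have entries that are real polynomials in $t$. Suppose that for each $s\ne(1,\dots,1)$ there is a read-out for which $\Omega(t)$ is spanned by a real vector, and neither of $\Omega(t)$ and $\Omega(st)$ contains the other. Then $N\ge2k+2$.*

**Proof.** Apply Theorem 2.1 with $\Gamma=\mathbb Z^k$, and suppose that $|E|<k$. The group $\Lambda$ is free of rank $k$ and has $2^k$ characters. Hence some nontrivial character $\chi$ is trivial on $E$. By (b) it is nontrivial on $\mathbb Z^k$, so it maps $t$ to $st$ with $s\ne(1,\dots,1)$.

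The conjugate model is then the model at $st$. Apply the read-out $F(t)^\chi=F(st)$ to the inclusion in (c). It follows that one of $\Omega(t)^\chi=\Omega(t)$ and $\Omega(st)$ contains the other, a contradiction. Thus $k\le|E|\le N/2-1$. $\square$

## 3. The smallest embeddings

Our upper bounds use the homogeneous equations of [6],

$$\mathrm{Tr}(A_iX)-z_i=\tau b_i\quad\forall i,\qquad \sum_iy_iA_i+S=\tau C,\qquad b^{\mathrm T}y-\mathrm{Tr}(CX)=\rho,\tag{5}$$

with the read-out $(\tau,b^{\mathrm T}y,\rho)$. Suppose that the pair is in case (I), with optimal value $v$ and optimal solutions $(X^*,z^*)$ and $(y^*,S^*)$. Every solution of (5) satisfies

$$\mathrm{Tr}(XS^*)+z^{\mathrm T}y^*=\mathrm{Tr}(CX)-\tau v,\qquad \mathrm{Tr}(X^*S)+y^{\mathrm T}z^*=\tau v-b^{\mathrm T}y.\tag{6}$$

The right-hand sides add up to $-\rho$. Hence, if both left-hand sides and $\rho$ are nonnegative, then $\rho=0$ and $b^{\mathrm T}y=\tau v$. A model based on (5) therefore returns $v$ whenever it enforces these three inequalities and admits the given optimal solutions with $\tau=1$.

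**Theorem 3.1.** *Let $m,n\ge1$, and consider polynomial rules for pairs of size $(m,n)$.*

(i) *The least rank of a rule that returns the optimal value of every strictly feasible pair is $2(m+n)$.*

(ii) *The least rank of a rule that returns the optimal value in case* (I) *and reports a ray in case* (II) *is $2(m+n+1)$.*

**Proof.** For the upper bound in (i), add to (5) the constraints $X,S\succeq0$, $y,z\ge0$ and $\rho=0$, and leave $\tau$ free. By (6), this model returns the optimal value in case (I).

For (ii), replace $\rho=0$ by $\tau,\rho\ge0$. This is system (7) of [6], and it too returns the optimal value in case (I). In case (II) one of the problems is infeasible, so every solution has $\tau=0$, while a ray gives a solution with $\rho>0$.

For the lower bounds we use two families. Let $L(a,c)$ be the pair with primal problem

$$\min\Big\{\sum_{j=1}^nc_jX_{jj}:\ \mathrm{Tr}(X)\ge-a_i\ \ (i=1,\dots,m),\ X\succeq0\Big\}.$$

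Let $B(a,c)$ be obtained by replacing the $m$th constraint by $-\mathrm{Tr}(X)\ge-1$, so that $a$ has $m-1$ entries. We substitute $(a,c)=st$, with $k=m+n$ for $L$ and $k=m+n-1$ for $B$. Put $\underline c=\min_jc_j$ and $\bar a=\max\{0,-a_1,-a_2,\dots\}$.

- If $\underline c>0$, both pairs are strictly feasible and have optimal value $\underline c\,\bar a$.
- If $\underline c<0$, then $L(a,c)$ has a primal ray, while $B(a,c)$ is strictly feasible and has optimal value $\underline c$.

In either family, the pair has optimal value zero exactly when all signs are positive. For a correct rule, $\Omega(t)$ is thus spanned by $(1,0,0)$. For any other $s$, the space $\Omega(st)$ is either spanned by $(1,v,0)$ with $v\ne0$, or is a nonzero space on which $\tau$ vanishes. In both cases it neither contains $\Omega(t)$ nor lies in it. Corollary 2.2 gives (i) when applied to $B$, and (ii) when applied to $L$. $\square$

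The rank in (ii) is compatible with a centered starting point. It is the rank of the form used in [16, 22], where the artificial variable $\theta$ is free and the normalizing constraint is an equation.

The pairs $L$ and $B$ can be solved by a few comparisons. The next theorem shows that the semidefinite part has to be doubled even after any bounded amount of such work.

**Theorem 3.2.** *Let $m\ge n\ge2$. For each of the two tasks in Theorem 3.1, the least rank of a piecewise rule is $2n$.*

**Proof.** It suffices to prove the upper bound for the second task and the lower bound for the first.

The three cases are semialgebraic sets of data. In case (II), a model of rank one with read-out $w\mapsto(0,0,w)$ reports a ray. In case (III) nothing is required. For $J\subseteq\{1,\dots,m\}$, consider the pairs in case (I) that have optimal solutions with $z_i^*=0$ for $i\in J$ and $y_i^*=0$ for $i\notin J$. These sets are semialgebraic, and they cover case (I) by complementarity. Assign each pair to the first set that contains it. On the set for $J$, add to (5) the constraints

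$$X,S\succeq0,\qquad\rho=0,\qquad z_i=0\ \ (i\in J),\qquad y_i=0\ \ (i\notin J).$$

Then $z^{\mathrm T}y^*=y^{\mathrm T}z^*=0$. By (6), this model of rank $2n$ returns the optimal value.

For the lower bound take $k=n$, and let $e$ be the all-one vector. Consider

$$\min\{-e^{\mathrm T}Xe:\ -X_{ii}\ge-t_i\ \ (i=1,\dots,n),\ X\succeq0\},\tag{7}$$

with $m-n$ further constraints $0\ge-1$. The choices $X=\frac12\operatorname{diag}(t)$ and $y=(n+1)e$ are strictly feasible. Every feasible $X$ satisfies $X_{ij}\le\sqrt{t_it_j}$, and the matrix with these entries is feasible. The optimal value is therefore

$$v=-\Big(\sum_{i=1}^n\sqrt{t_i}\Big)^2=-\sum_it_i-2\sum_{i<j}t_i^{1/2}t_j^{1/2}.\tag{8}$$

The data of (7) lie in one of the pieces of the rule, so the model has entries in $R_{\mathbb Z^k}$. The exponents of the terms $t_1^{1/2}t_j^{1/2}$, $j=2,\dots,n$, are independent modulo $\mathbb Z^k$. Corollary 2.1 with $h=n-1$ gives $N\ge2n$. $\square$

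We turn to positive duality gaps. The idea is to hide two problems in one matrix variable, so that (P) solves the first and (D) solves the second. The $2\times2$ block that separates them is the familiar source of duality gaps (see e.g. [19]).

Take two pairs of size $(m-3,n-3)$ with the same matrices $A_i$, and with remaining data $(b,C)$ and $(b',C')$. Let the matrix variable $\hat X\succeq0$ have diagonal blocks $X$, $u$ and $Y$, of orders $n-3$, 1 and 2. For a number $M$, consider

$$\begin{aligned}
\min\quad&\mathrm{Tr}(C'X)+u-MY_{12}\\
\text{s.t.}\quad&\mathrm{Tr}(A_iX)+(b_i-b_i')Y_{12}\ge b_i,\qquad i=1,\dots,m-3,\\
&u+2MY_{12}-\mathrm{Tr}((C-C')X)\ge M,\\
&-Y_{12}\ge-1,\\
&-Y_{22}\ge0.
\end{aligned}\tag{9}$$

This is the primal problem of a pair of size $(m,n)$.

**Lemma 3.1.** *Let the two given pairs be in case* (I), *with optimal values $v$ and $v'$. Let $X^*$ be optimal for the first, and let $X'$ and $y'$ be optimal for the second. Suppose that*

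$$M\ge\max\{|\mathrm{Tr}((C-C')X^*)|,\ |\mathrm{Tr}((C-C')X')|,\ |(b-b')^{\mathrm T}y'|\}.$$

*Then* (9) *and its dual have optimal solutions, with $p^*=v+M$ and $d^*=v'-M$.*

**Proof.** A feasible solution of (9) has $Y_{22}=0$, and hence $Y_{12}=0$. Thus $X$ is feasible for the first problem, and the objective is at least $\mathrm{Tr}(CX)+M\ge v+M$. Equality holds for the block diagonal matrix with $X=X^*$, $u=M+\mathrm{Tr}((C-C')X^*)$ and $Y=0$.

Let $y,\eta,\lambda,\omega\ge0$ be the multipliers of the four lines of constraints. The dual slack is block diagonal, with blocks

$$C'+\eta(C-C')-\sum_iy_iA_i,\qquad1-\eta,\qquad\begin{pmatrix}0&\delta/2\\ \delta/2&\omega\end{pmatrix},$$

where $\delta=\lambda-M-2M\eta-(b-b')^{\mathrm T}y$. Semidefiniteness forces $\delta=0$, so the dual objective is

$$b^{\mathrm T}y+M\eta-\lambda=(b')^{\mathrm T}y-M\eta-M.$$

Since $X'$ is feasible for the second problem and the first block is semidefinite,

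$$(b')^{\mathrm T}y\le\sum_iy_i\mathrm{Tr}(A_iX')\le v'+\eta\,\mathrm{Tr}((C-C')X')\le v'+M\eta.$$

The dual objective is therefore at most $v'-M$. Equality holds for $y=y'$, $\eta=\omega=0$ and $\lambda=M+(b-b')^{\mathrm T}y'$. $\square$

**Theorem 3.3.** *Consider the pairs of size $(m,n)$ in which* (P) *and* (D) *both have optimal solutions and $p^*>d^*$. Suppose that a rule of rank $N$ returns $p^*-d^*$ for all these pairs, or that it returns $p^*$ and $d^*$ for all of them by two read-outs.*

(i) *If the rule is polynomial and $m,n\ge4$, then $N\ge4(m+n)-26$.*

(ii) *If the rule is piecewise and $m\ge n\ge5$, then $N\ge4n-14$.*

**Proof.** (i) Form (9) from two pairs $B(a,c)$ and $B(a',c')$ of size $(m-3,n-3)$. Substitute $(a,c,a',c')=st$ with $k=2(m+n-7)$, and take $M=1$.

The feasible matrices of both pairs have trace at most 1. The second pair has a dual optimal solution with at most one nonzero entry, equal to $|\underline c'|$. The entries of $b-b'$ and $C-C'$ are infinitesimal. Hence Lemma 3.1 applies, and $p^*=1+v$ and $d^*=-1+v'$. The gap is positive, since $v$ and $v'$ are infinitesimal.

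Each of $v$ and $v'$ is zero if all its own parameters are positive. Otherwise it is, up to sign, a nonconstant monomial in them. The two groups of parameters are disjoint. So $p^*-d^*=2$ holds exactly for $s=(1,\dots,1)$, and the same is true of $(p^*,d^*)=(1,-1)$. Corollary 2.2 gives $N\ge2k+2=4(m+n)-26$.

(ii) Form (9) from two pairs (7) of size $(m-3,n-3)$ in disjoint groups of variables, so that $k=2(n-3)$. Every element of $R$ is smaller than $t_1^{-j}$ for some integer $j$. We can therefore take $M=t_1^{-j}$ so large that Lemma 3.1 applies and the gap is positive. The data then lie in $R_{\mathbb Z^k}$.

By (8), each of $p^*=v+M$ and $d^*=v'-M$ contains $n-4$ independent half-integer exponents in its own variables. All of them also occur in $p^*-d^*$. Corollary 2.1 with $h=2(n-4)$ gives $N\ge4n-14$. $\square$

An embedding that delivers optimal solutions $X/\tau$ and $y/\tau$ also delivers their objective values. Theorem 3.3 thus applies to the extension proposed in [6, Remark 1]. Polynomial rules for this task exist: one joins each of (P) and (D) to its Ramana dual, which attains the same optimal value [19]. We do not prove an upper bound that matches Theorem 3.3.

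**Remark 1.** The lower bounds in Theorems 3.1 and 3.2 remain true for rules that fail on a set of data of measure zero. The failure set is semialgebraic, so a nonzero real polynomial $f$ vanishes on it. Add $t_1^{2j}\Delta$ to the data of the test pairs, where $j$ is a large integer. Choose the real perturbation $\Delta$ of norm at most one so that $f$ is nonzero at each of the finitely many perturbed pairs.

Strict feasibility is an open condition under which the optimal value is continuous, and $t_1^{2j}$ tends to zero in $R$. For large $j$, nonzero optimal values therefore stay nonzero, and the half-integer terms of (8) survive. The rays of $L(a,c)$ satisfy their scalar inequalities strictly and remain rays. The pairs $L$ and $B$ with all signs positive keep $C\succ0$ and $b<0$, and hence the optimal value zero. The proofs now apply unchanged.

**Remark 2.** Each root extracted during preprocessing lowers the bounds for piecewise rules by at most two. By the binomial series, the $j$th root of a positive $a\in R_\Gamma$ has its exponents in the lattice generated by $\Gamma$ and $o(a)/j$. After $g$ root extractions, the model is thus defined over a lattice generated by $\mathbb Z^k$ and $g$ further exponents. The characters in the proof of Corollary 2.1 are determined by their values on these exponents and on $E$, so $|E|\ge h-g$. The bounds become $2n-2g$ for $g\le n-2$, and $4n-14-2g$ for $g\le2n-9$.

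**Remark 3.** The assumption of a known optimal value cannot be dropped, since (P) itself has rank $m+n$. In particular, our results do not say that a big-$M$ initialization must double the rank.

Half of each lower bound holds without this assumption. Suppose that a rule produces a program of rank $N$ over a symmetric cone, which has primal and dual optimal solutions with equal values. Suppose also that the answer is read from any maximally complementary primal–dual solution, as in Section 2. Then the optimality conditions of this program form a model of rank $2N$. For example, such a program can yield the duality gap only if $N\ge2(m+n)-13$ in the setting of Theorem 3.3(i), or $N\ge2n-7$ in that of Theorem 3.3(ii).

**Remark 4.** Our bounds concern the rank of the cone, which enters the standard iteration estimates. They are not lower bounds on the number of iterations. They do not cover nonsymmetric cones, or preprocessing whose length grows with the bit size or the conditioning of the data, since the transfer to $R$ needs finitely many pieces.
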